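# Splitting a Battery Among Non-Communicating Sensors with Independent Poisson Full Recharges at Most Halves the Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several energy harvesting sensors report on the same phenomenon to one destination. Their batteries hold $B$ units in total and are *fully* recharged by independent unit-rate Poisson processes. The sensors may share a clock and a randomized schedule, but they cannot hear one another and receive no feedback. For a single sensor, the multi threshold policy of Arafa, Yang, and Ulukus has average age asymptotic to $2/B$. We show that every split of the battery, under every online policy, has average age greater than $1/(B+1)$. This is asymptotically twice the usual energy bound. Unit batteries attain it up to a relative error $O(\ln^2B/B^2)$, and general splits attain it asymptotically if and only if the largest battery is $o(B)$. Thus, with many small sensors, time-division scheduling gives no first-order gain over a Poisson stream of updates. For identical sensors with independent integer-valued compound Poisson arrivals, full recharging is the only arrival law with this property. An example shows that the independence assumption cannot be dropped.

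## I. Introduction

A destination tracks a physical phenomenon through updates from energy harvesting sensors. Any sensor can refresh it, at the cost of one energy unit, and performance is measured by the long term average age of information. The designer has $B$ units of storage, and may place them in one sensor or spread them over several independently recharged sensors that only transmit. We determine how much the second option can gain.

The random battery recharge model, in which each energy arrival fills the battery, comes from online power control [1]. Age of information was first studied in queues [2] and then under energy harvesting [3]. Several servers or sensors reporting on a common process are considered in [4], [5]. References [6], [7] study redundant rechargeable sensors under coverage objectives, with activation rules that observe the state of other sensors.

The closest work is that of Arafa, Yang, and Ulukus [8], extended with Poor in [9]. Building on the unit battery result of [10], they find the optimal online policy for one sensor with Poisson full recharges. Incremental recharges are solved in [9], [11], and erasures with an infinite battery in [12]. To our knowledge, the only converses in this literature that carry over to several sensors come from counting energy, as in [10], [12]. On an error-free link, at most $B$ updates per unit time force an age of at least $1/(2B)$. This leaves room for a fourfold improvement on [8].

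Half of this room has a classical explanation. Many sparse, independent, stationary update streams merge into a nearly Poisson stream (the Palm–Khintchine theorem), whose age at rate $B$ is $1/B$. With a common clock, however, the streams need not be stationary. The sensors can take turns, and a perfectly regular stream would have age $1/(2B)$.

In this work, we show that under independent unit-rate Poisson full recharges, no way of taking turns brings the age down to $1/(B+1)$ (Theorem 2). The bound holds for every number of sensors and every split, and it extends to erasures. On an error-free link, it is tight to second order for unit batteries (Theorem 1), and to first order exactly when the largest battery is $o(B)$ (Theorem 3). We then show that taking turns does beat the Poisson stream, for many identical sensors, under every other integer recharge law (Theorem 4). It also does so for certain correlated full recharges (Theorem 5).

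## II. System Model and Problem Formulation

There are $N$ sensors with integer battery sizes $\mathbf B=(B_1,\dots,B_N)$. We call $\mathbf B$ a *split* of $B=\sum_iB_i$, and write $\beta=\max_iB_i/B$. The batteries are filled at the points of independent unit-rate Poisson processes, so the total harvesting rate is $B$ for every split.

At time $0$ all batteries are full and the age is $0$. An update costs one unit and takes no time, and simultaneous updates do not interfere. If a recharge and an update coincide, the recharge comes first. Let $\mathcal E_i(t)$ be the right-continuous battery level of sensor $i$.

Each update is delivered independently with probability $p\in(0,1]$. **We take $p=1$, as in [8], except in Theorem 2 and Lemma 1.**

Let $W$ be a random element, independent of the recharges and erasures, that contains all the randomness used by the sensors. A policy is *local* if the update times of each sensor are stopping times of the filtration generated by $W$ and that sensor's own recharges. A local policy may depend on absolute time. We impose no stationarity or moment condition.

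Let $a(t)$ be the time since the last delivered update, and let $r(T)=\int_0^Ta(t)\,dt$. We study

$$
\rho(\mathbf B)\triangleq\inf_{\text{local policies}}\ \limsup_{T\to\infty}\frac{\mathbb E[r(T)]}{T}. \tag{1}
$$

For $N=1$, let $\lambda_B$ be the age of the multi threshold policy of [8], shown there to be optimal among uniformly bounded policies. By [8, Sections III and IV], at $\lambda=\lambda_B$ the numbers

$$
f_1=\lambda+e^{-\lambda}-\tfrac12\lambda^2,\qquad f_{j+1}=f_1-e^{-f_j}
$$

satisfy $f_1\ge\dots\ge f_B=\lambda_B>0$.

Since $f_1\le1$, we have $f_{j+1}\le1-e^{-f_j}\le f_j/(1+f_j/2)$, and so $f_j\le2/(j+1)$. Since $f_1\ge1-\lambda^3/6$, we also have $f_{j+1}\ge f_j-f_j^2/2-f_j^3/6$, and so $1/f_{j+1}\le1/f_j+1/2+O(1/j)$. Therefore

$$
\lambda_B\le\frac2{B+1},\qquad \lim_{B\to\infty}B\lambda_B=2. \tag{2}
$$

## III. Unit-Sized Batteries

We begin with $B$ sensors that hold one unit each. Let $a_i(t)$ be the time since sensor $i$ last updated, so that $a(t)=\min_ia_i(t)$. Each sensor uses the threshold rule of [10]: it updates as soon as it has energy and $a_i(t)\ge\theta$.

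**Theorem 1.** *With $\theta=(\ln B)/B$, this policy gives*

$$
\rho(1,\dots,1)\le\frac1{B+1}\left(1+\frac{(1+\ln B)^2}{B^2}\right).
$$

**Proof:** After its first update, a sensor has i.i.d. inter-update times $\max\{\theta,\tau\}$, where $\tau$ is a unit exponential. Their mean is $\mu=\theta+e^{-\theta}\in[1,1+\theta^2/2]$. By the key renewal theorem, $\mathbb P(a_i(t)>x)$ tends to $1-x/\mu$ for $x\le\theta$, and to $e^{-x}/\mu$ for $x>\theta$. For $x>\theta$ it is at most $e^{-x}$ at all times. By independence and dominated convergence,

$$
\begin{aligned}
\lim_{t\to\infty}\mathbb E[a(t)]&=\int_0^\theta\Big(1-\frac x\mu\Big)^Bdx+\int_\theta^\infty\frac{e^{-Bx}}{\mu^B}\,dx\\
&=\frac1{B+1}\left[\mu+\frac{e^{-B\theta}}{\mu^B}\Big(1+\frac1B-e^{-\theta}\Big)\right].
\end{aligned} \tag{3}
$$

Since $e^{-B\theta}=1/B$, the bracket is at most $1+\theta^2/2+(\theta+1/B)/B$, which gives the claim. ∎

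This policy uses no common clock. The next section shows that neither a clock nor another split can improve on it, beyond the stated error term.

## IV. The General Case

Fix a local policy, and define

$$
q_i(s,t)\triangleq\mathbb P\big(\text{sensor } i \text{ delivers no update in }(s,t]\,\big|\,W\big).
$$

For a horizon $T$, let $\langle\cdot\rangle$ denote the average over $W$ and over $s$ uniform on $[0,T]$. The sensors are independent given $W$, so the expected fraction of silent windows of length $x$ is

$$
V_T(x)\triangleq\Big\langle\prod_iq_i(s,s+x)\Big\rangle .
$$

A silent window $(s,s+x]$ forces $a(s+x)\ge x$. Hence, for every $A>0$,

$$
\mathbb E[r(T+A)]\ge T\int_0^AV_T(x)\,dx. \tag{4}
$$

**Theorem 2.** *For every split of $B$, every $p\in(0,1]$, every local policy, and every $x>0$,*

$$
\liminf_{T\to\infty}V_T(x)\ge\exp\big(-pB(e^x-1)\big). \tag{5}
$$

*Consequently,*

$$
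\liminf_{T\to\infty}\frac{\mathbb E[r(T)]}T\ge\int_0^\infty\frac{e^{-pBu}}{1+u}\,du>\frac1{pB+1}. \tag{6}
$$

Counting energy bounds the time average of $1-q_i$. That does not stop the sensors from making their $q_i$ vanish in turn. We instead bound the time average of $-\ln q_i$, which adds across sensors. The idea is that a sensor can be very likely to update only if it is very unlikely to be empty, and recharges shrink the probability of a low battery at exponential rate at most one. To keep the logarithms finite, we use

$$
y_i(s,x)\triangleq\ln\frac{1+T}{1+Tq_i(s,s+x)}\ \ge0 .
$$

**Lemma 1.** *For every local policy, every sensor $i$, and all $x,T>0$,*

$$
\langle y_i(s,x)\rangle\le pB_i(e^x-1)\left(1+\frac{x+\ln(1+T)}T\right).
$$

**Proof:** Condition on $W$, drop the index $i$, and write $b=B_i$ and $\epsilon=1/T$. For $0\le k\le b-1$, define

$$
H_k(v)=e^v\big(\epsilon+\mathbb P(\mathcal E(v)\le k)\big),\qquad\Lambda(v)=\sum_{k=0}^{b-1}\ln H_k(v).
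$$

The level rises only at recharges, so each $H_k$ is nondecreasing. It is also right-continuous, and

$$
\Lambda(T+x)-\Lambda(0)\le b\big(T+x+\ln(1+T)\big). \tag{7}
$$

We claim that every window $(s,t]$ satisfies

$$
\ln\frac{1+\epsilon}{q(s,t)+\epsilon}\le p\int_{(s,t]}e^{t-v}\,d\Lambda(v). \tag{8}
$$

Given (8), put $t=s+x$ and integrate over $s\in[0,T]$. By Fubini's theorem, the right side integrates to at most $p(e^x-1)(\Lambda(T+x)-\Lambda(0))$, and (7) gives the lemma.

To prove (8), call an update that leaves $k$ units in the battery a *$k$-update*. For $v\in[s,t]$, let $S_k(v)$ be the event that no $j$-update with $j>k$ is delivered in $(s,v]$. Define

$$
\begin{aligned}
F_k(v)&=\epsilon+\mathbb P\big(S_k(v),\ \mathcal E(v)\le k\big),\\
G_k(v)&=\epsilon+\mathbb P\big(S_k(t),\ \text{no $k$-update is delivered in }(v,t]\big).
\end{aligned}
$$

Then $G_0(s)=q(s,t)+\epsilon$, $G_k(t)=G_{k+1}(s)$, and $G_{b-1}(t)=1+\epsilon$. The left side of (8) is therefore $\sum_k\ln\big(G_k(t)/G_k(s)\big)$.

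Fix $k$ and $s\le v<w\le t$. Let $\sigma$ be the time of the first $k$-update after $v$, and let $U=\mathbb P(\sigma\le w,\ S_k(\sigma))$. Consider two events:

1. $S_k(v)$ holds, $\mathcal E(v)\le k$, and there is no recharge in $(v,w]$.
2. $\sigma\le w$, $S_k(\sigma)$ holds, and there is no recharge in $(\sigma,w]$.

Once the level is at most $k$, no $j$-update with $j\ge k$ is possible before the next recharge. Hence the two events are disjoint, and each implies both $S_k(w)$ and $\mathcal E(w)\le k$. The strong Markov property of the Poisson process gives

$$
F_k(w)\ge e^{-(w-v)}\big(F_k(v)+U\big). \tag{9}
$$

Now extend the absence of recharges up to time $t$ in both events, and require in the second that the $k$-update at $\sigma$ is erased. Both then imply the event defining $G_k(v)$, so

$$
G_k(v)\ge e^{-(t-v)}\big(F_k(v)+(1-p)U\big). \tag{10}
$$

Finally, a $k$-update is delivered in $(v,w]$ only if the one at $\sigma$ is delivered or a recharge occurs in $(\sigma,w]$. Thus

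$$
G_k(w)-G_k(v)\le(p+w-v)\,U. \tag{11}
$$

Let $\phi=U/F_k(v)$ and $c=e^{t-v}(p+w-v)\ge p$. Then

$$
\frac{G_k(w)}{G_k(v)}\le1+\frac{c\phi}{1+(1-p)\phi}\le\left(\frac{1+\phi}{1+(1-p)\phi}\right)^{c/p}\le(1+\phi)^c\le\left(\frac{e^wF_k(w)}{e^vF_k(v)}\right)^c .
$$

The four steps use, in order, (10) and (11), Bernoulli's inequality with exponent $c/p\ge1$, the bound $(1+\phi)^{1-p}\le1+(1-p)\phi$, and (9).

By (9), the function $L_k(v)=\ln\big(e^vF_k(v)/(e^sF_k(s))\big)$ is nondecreasing on $[s,t]$. Take logarithms above, sum over a partition of $[s,t]$, and let its mesh tend to zero. This gives

$$
\ln\frac{G_k(t)}{G_k(s)}\le p\int_s^te^{t-v}\,dL_k(v)=p\left(L_k(t)+\int_s^te^{t-v}L_k(v)\,dv\right).
$$

Since $e^vF_k(v)\le H_k(v)$, with equality at $v=s$, we have $L_k(v)\le\ln\big(H_k(v)/H_k(s)\big)$. Substitute this bound, undo the integration by parts, and sum over $k$ to obtain (8). ∎

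**Proof of Theorem 2:** Let $y=\sum_iy_i$. Since $q_i\le e^{-y_i}\le\min\{1,q_i+1/T\}$, Jensen's inequality gives

$$
V_T(x)\ge\langle e^{-y}\rangle-\frac NT\ge e^{-\langle y\rangle}-\frac NT. \tag{12}
$$

Lemma 1 now yields (5). Apply Fatou's lemma in (4), let $A\to\infty$, and substitute $u=e^x-1$ to get the first inequality in (6). The integral there equals $\frac1{pB}\mathbb E[1/(1+\xi)]$, where $\xi$ is exponential with mean $1/(pB)$. The strict form of Jensen's inequality gives the second. ∎

The bound is asymptotically tight for each fixed $p$, since $B$ unit-battery sensors that update at every recharge have age $1/(pB)$. For $p=1$, Theorems 1 and 2 together with (2) give

$$
\rho(\mathbf B)>\frac{\lambda_B}2\ \text{ for every split},\qquad
\min_{\mathbf B}\rho(\mathbf B)=\frac{1+O(\ln^2B/B^2)}{B+1}. \tag{13}
$$

So splitting improves on [8] by a factor less than two, and the best factor tends to two. We next identify the splits that achieve it.

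**Theorem 3.** *Along any sequence of splits with $B\to\infty$, we have $B\rho(\mathbf B)\to1$ if and only if $\beta\to0$. In that case $B\rho(\mathbf B)\le1+O(\beta\ln(1/\beta))$.*

**Proof:** *Sufficiency.* Let $K>2$, $d=K/B$, and $\omega=e^{-K\beta}$. We use a multi threshold policy. A sensor with battery size $b$ updates at time $0$ and at each recharge. After an update that leaves $k\ge1$ units, it updates again $db/k$ time units later, unless a recharge comes first. Measured from the last recharge, its update times are

$$
s_j=db\sum_{k=b-j}^{b-1}\frac1k,\qquad0\le j\le b-1.
$$

These are more than $d$ apart, and their average is $d(b-1)$.

Let $\tau$ be the time since the last recharge, a unit exponential truncated at the current time $t$. For $x\le d$ and large $t$, Jensen's inequality gives

$$
\mathbb P(a_i(t)\le x)=\sum_j\mathbb P(s_j\le\tau\le s_j+x)\ge x\sum_je^{-s_j-d}\ge xbe^{-db}\ge\omega bx .
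$$

Multiplying the complementary probabilities over the sensors, we get $\mathbb P(a(t)>x)\le e^{-\omega Bx}$ for $x\le d$.

Now let $x\ge d$. If $a_i(t)>x$ and the sensor holds $k$ units, then $k\le db/x$. Hence

$$
\tau\ge x+s_{b-1-k}\ge x+db\ln\frac b{k+1}\ge x+db\ln\frac xd-db\ln\Big(1+\frac x{db}\Big)\ge db\ln\frac xd .
$$

This has probability at most $(d/x)^{db}$. Therefore, for $x\ge d$,

$$
\mathbb P(a(t)>x)\le\min\{e^{-\omega K},(d/x)^K\}\le e^{-\omega K/2}(d/x)^{K/2}.
$$

Integrating the two tail bounds gives

$$
B\rho(\mathbf B)\le e^{K\beta}+\frac{2K}{K-2}\,e^{-\omega K/2}.
$$

With $K=4\ln(1/\beta)$, this is $1+O(\beta\ln(1/\beta))$. Theorem 2 supplies the matching lower bound.

*Necessity.* Suppose that $B\rho(\mathbf B)\to1$ while, along a subsequence, $B_1/B\to\beta_0>0$. For each split, choose a policy and a horizon $T\ge B^2$ with $\mathbb E[r(T+1)]/T\le(1+o(1))/B$. We use windows of length $x=z/B$ for fixed $z>0$.

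By Lemma 1, $\langle y_i\rangle\le(B_i/B)(z+o(1))$, uniformly in $i$. Thus (12) gives $\liminf V_T(z/B)\ge e^{-z}$, while (4) gives $\int_0^BV_T(z/B)\,dz\le1+o(1)$. Together these imply $\int_0^B|V_T(z/B)-e^{-z}|\,dz\to0$. Since $V_T$ is monotone, $V_T(z/B)\to e^{-z}$ for every $z>0$.

Let $h(u)=e^{-u}-e^{-z}+e^{-z}(u-z)\ge0$. By (12),

$$
\langle h(y)\rangle+e^{-z}\big(z-\langle y\rangle\big)=\langle e^{-y}\rangle-e^{-z}\le o(1).
$$

The first term is nonnegative and the second is at least $-o(1)$, so both tend to zero. The upper bounds on the other $\langle y_i\rangle$ then give $\langle y_1\rangle\ge\beta_0z-o(1)$.

There is a constant $C_z$ with $u\le C_zh(u)$ for all $u\ge2z$. Treating the cases $y_1\le2z$ and $y_1>2z$ separately, and using $y\ge y_1$, we obtain

$$
1-q_1\ge1-e^{-y_1}\ge e^{-2z}y_1-C_zh(y).
$$

So the fraction $g(z)=\langle1-q_1(s,s+z/B)\rangle$ of windows in which sensor 1 updates satisfies

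$$
\liminf g(z)\ge\beta_0ze^{-2z}\qquad\text{for every }z>0. \tag{14}
$$

We show that (14) cannot hold both for small $z$ and for $z=1$. Let $\bar{\mathcal E}=\frac1T\int_0^{T+1}\mathbb E[\mathcal E_1(t)]\,dt$. A recharge at time $t$ adds $B_1-\mathcal E_1(t^-)$ units. By the Poisson compensation formula, sensor 1 sends on average at most $B_1(T+2)-T\bar{\mathcal E}$ updates by time $T+1$. Each update lies in the window $(s,s+z/B]$ for a set of $s$ of length $z/B$. Hence

$$
g(z)\le z\big(\beta_0-\bar{\mathcal E}/B+o(1)\big).
$$

Comparing with (14) and letting $z\downarrow0$ shows that $\bar{\mathcal E}/B\to0$.

Finally, fix $\eta>0$ and let $k=\lceil\eta B\rceil$. If sensor 1 updates in a window, then either some update there leaves fewer than $k$ units, or the window ends with $\mathcal E_1\ge k$. At most $k$ updates of the first kind occur between consecutive recharges. With Markov's inequality for the second case,

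$$
g(1)\le\frac{k(T+2)}{TB}+\frac{\bar{\mathcal E}}k=\eta+o(1).
$$

For $\eta<\beta_0e^{-2}$, this contradicts (14). ∎

In particular, no fixed number of sensors achieves the factor two, however large their batteries are.

## V. Partial and Correlated Recharges

Theorem 2 says that a common schedule cannot improve, to first order, on a Poisson stream that carries all the harvested energy. We now show that this depends on both full and independent recharging.

A *cell* is a fixed group of sensors that follows a local policy and updates only at the slots $\delta,2\delta,\dots$. A slot is *used* if it carries at least one update. We take $n$ independent copies of a cell and delay copy $i$ by $i\delta/n$, for $0\le i<n$.

**Lemma 2.** *Suppose that the probability that a cell uses its $j$th slot tends to $\alpha>0$. Suppose also that, for some $\gamma<1$, any $\ell$ consecutive slots are all unused with probability at most $\gamma^\ell$. Then the long term average age of the $n$ copies is at most*

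$$
\frac\delta n\left(\frac1\alpha-\frac12+\frac{n\gamma^n}{1-\gamma^n}\right).
$$

**Proof:** The merged slots are $\delta/n$ apart. Let $M$ count the consecutive unused merged slots, going backward from a given one. The average age until the next slot is $(\delta/n)(M+1/2)$, apart from a start-up term whose expectation vanishes with time.

Any $l\le n$ consecutive merged slots belong to distinct copies, so $\mathbb P(M\ge l)\to(1-\alpha)^l$. For $\ell n\le l<(\ell+1)n$ with $\ell\ge1$, we have $\mathbb P(M\ge l)\le\gamma^{\ell n}$. Summing over $l\ge1$ gives the result. ∎

Suppose that a cell harvests at rate $m$, and that $\alpha=m\delta-\kappa\delta^2+O(\delta^3)$ as $\delta\to0$. By Lemma 2, the age multiplied by the total rate $nm$ has upper limit, as $n\to\infty$, at most

$$
m\delta\Big(\frac1\alpha-\frac12\Big)=1-\Big(\frac{m^2}2-\kappa\Big)\frac\delta m+O(\delta^2). \tag{15}
$$

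For a small fixed $\delta$, this is below $1$ whenever $\kappa<m^2/2$.

**Theorem 4.** *Fix $b$ and a random variable $X$ on $\{1,\dots,b\}$ with mean $m$. Let $N$ sensors with battery size $b$ receive energy at independent unit-rate Poisson times, in i.i.d. amounts distributed as $X$, with overflow discarded. Let $\rho_N$ be the optimal age under local policies. If $X=b$ almost surely, then $Nm\rho_N\to1$. Otherwise, $\limsup_{N\to\infty}Nm\rho_N<1$.*

**Proof:** The first claim follows from Theorem 3. For the second, let a cell be one sensor that updates at every slot at which it has energy. A slot is used whenever energy has arrived since the previous one, so we may take $\gamma=e^{-\delta}$.

The level just before the update decision at slot $j$ satisfies

$$
Z_{j+1}=\min\{(Z_j-1)^++Y_j,\ b\},
$$

where $Y_j$ is the energy arriving in one period. State $0$ is reachable from every state and has a self-loop. Hence the chain converges to a unique stationary law $\pi$.

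Balancing the flow between the states below $k$ and the remaining states gives $\pi_ke^{-\delta}=\mathbb P(Z_j<k\le Z_{j+1})$ for $1\le k\le b$. The right side is at most $\delta$, so $\pi_0=1-O(\delta)$. Substituting this back yields

$$
\pi_k=\delta\,\mathbb P(X\ge k)+O(\delta^2).
$$

Let $X'$ be an independent copy of $X$, and let $D=(X+X'-b)^+$. Up to $O(\delta^3)$, overflow comes from two arrivals in state $0$ or one arrival in a state $k\ge1$. Its mean per period is therefore

$$
\frac{\delta^2}2\mathbb E[D]+\delta^2\,\mathbb E\sum_{k=1}^X(k-1+X'-b)^++O(\delta^3)=\frac{\delta^2}2\mathbb E[D^2]+O(\delta^3),
$$

because the inner sum equals $D(D-1)/2$. All other energy is spent on updates, so $\kappa=\mathbb E[D^2]/2$.

Now $D\le\min\{X,X'\}$, so $D^2\le XX'$. The inequality is strict when $X=X'<b$, which has positive probability. Thus $\kappa<m^2/2$, and (15) applies. ∎

Sensors that share one recharge process can be simulated by a single sensor with the pooled battery. Theorem 2 therefore covers independent groups with fully correlated recharges inside each group. Partial correlation, however, can break the bound. Our example uses common shocks in the sense of Marshall and Olkin [13].

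**Theorem 5.** *There is a joint law for the recharges of four unit-battery sensors, each marginally a unit-rate Poisson process, with the following property. For $n$ independent such quadruples and $B=4n$, the optimal age $\rho$ under local policies satisfies $\limsup_{n\to\infty}B\rho<1$.*

**Proof:** Name the sensors $P_1,P_2,Q_1,Q_2$. Shocks arrive as a Poisson process of rate $2$. Each shock recharges one $P$-sensor and one $Q$-sensor, chosen uniformly and independently. Let frame $j$ be $((j-1)\delta,j\delta]$, and regard frames $j\le0$ as empty. At slot $j\delta$:

- A $Q$-sensor updates if it was recharged in frame $j-1$ but not in frame $j$.
- A $P$-sensor updates if it was recharged in frame $j$ but not in frame $j-1$. It also updates if it was recharged in both frames $j-3$ and $j-2$, and not since.

Charge each update to the last frame in which its sender was recharged. No sensor charges a frame twice, so this local policy is feasible.

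Slot $j$ is used whenever frame $j$ has a shock and frame $j-1$ has none. These events are independent for slots two apart, so a suitable $\gamma<1$ exists.

Whether slot $j$ is used depends only on frames $j-3,\dots,j$. These contain a Poisson number of shocks with mean $8\delta$. Given one shock, the slot is used with probability $1/2$. Given two, there are $16$ equally likely ordered pairs of frames:

- Twelve pairs include frame $j-1$ or $j$. The slot is then used, unless the frames are $j-1$ and $j$ (two pairs) and both shocks hit the same two sensors (probability $1/4$).
- In the other four pairs, the slot is used exactly when the frames are $j-3$ and $j-2$ (two pairs) and both shocks hit the same $P$-sensor (probability $1/2$).

The conditional probability of use is thus $(12-\tfrac12+1)/16=25/32$, and

$$
\alpha=e^{-8\delta}\big(4\delta+25\delta^2\big)+O(\delta^3)=4\delta-7\delta^2+O(\delta^3).
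$$

Here $m=4$ and $\kappa=7<8=m^2/2$, so (15) applies. ∎

## VI. Numerical Examples

The table evaluates the formulas above for independent full recharges and $p=1$.

| $B$ | One sensor, $\lambda_B$ [8] | Unit batteries, (3) | Integral bound in (6) | Energy bound, $1/(2B)$ |
|---|---|---|---|---|
| 2 | 0.591 | 0.470 | 0.361 | 0.250 |
| 5 | 0.302 | 0.187 | 0.170 | 0.100 |
| 10 | 0.169 | 0.0953 | 0.0916 | 0.0500 |

At $B=10$, the policy of Theorem 1 is within about $4\%$ of the optimum over all splits and all local policies. At $B=100$, its age is $0.009916$, against a lower bound of $0.009902$.

## VII. Conclusions

Under independent unit-rate Poisson full recharges, dividing a battery among non-communicating sensors lowers the age in [8] by a factor less than two. The factor approaches two exactly when the largest battery is a vanishing share of the total, and threshold policies without a common clock then suffice. The obstruction is a limit on the average log-probability of silence, which is stronger than the limit on energy.

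Two constants remain undetermined. One is the large-battery age for a fixed number $N\ge2$ of sensors. The other is the best gain from scheduling under partial or correlated recharges.
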